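# Online Learning of Change Rate Distributions for Functional Data: Minimax Rates from Sparse to Dense Sampling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Work on change rates of functional data concentrates on their mean and covariance, whereas questions about unusually fast change concern their distribution. We study the joint density of finitely many values and derivatives of a random curve, given $N$ subjects with $m$ noisy measurements each at random times. The curves lie in a Hölder ball of order $\beta$, and the density has Sobolev smoothness $s$. The errors have conditional mean zero and bounded variance, and their law is otherwise unknown. We determine the minimax mean integrated squared error up to constants, except when $\log m/\log N$ is near one critical value, where a logarithmic factor remains. As $m$ grows, the rate first depends on $N$ at most logarithmically, then depends only on $Nm$, and finally equals the rate for fully observed curves. The upper bounds are attained by a one-pass estimator tuned with known $\beta$ and $s$. For a first derivative with $\beta=3$ and $s>2/3$, the distribution function is estimable at the root-$N$ rate if and only if $m\gtrsim N^{3/4+1/(2s+2)}$. When $m$ is of larger order, the estimator is asymptotically equivalent to the empirical distribution function of the unobserved change rates.

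**KEYWORDS** Change rate; Deconvolution; Minimax rate; Phase transition; Streaming functional data

## 1. Introduction

### 1.1. Change Rates Beyond the Mean and Covariance

Derivatives describe the dynamics of functional data. Liu and Müller (2009) and Dai, Müller, and Tao (2018) estimate them from sparse measurements through the derivatives of the mean and covariance. Berger and Holzmann (2025) give nearly optimal rates for mean derivatives under synchronous designs. Building on Yang and Yao (2023), Kong et al. (2026) estimate mean and covariance derivatives from a stream. With a three times differentiable mean, their estimator of the mean change rate passes from a nonparametric to the root-$N$ rate at $m\asymp N^{3/4}$. This parallels the sparse-to-dense theory of Cai and Yuan (2011) and Zhang and Wang (2016).

The applications that motivate Kong et al. (2026) call for more than two moments. Reserve planning depends on how often the ramp rate of a load exceeds a limit, and an early warning is triggered by a change rate in the tail of its population. These are questions about the law of $X'(t)$. Likewise, the dependence of velocity on position is a feature of the joint law of $(X(t),X'(t))$. It has been studied for Gaussian processes (Müller and Yao 2010) and for densely observed curves (Verzelen, Tao, and Müller 2012).

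The usual approach to such targets is to smooth each curve and treat the result as exact (Hall, Müller, and Wang 2006; Zhang and Chen 2007). With three derivatives, one curve determines $X'(t)$ only to within $m^{-2/7}$ (Stone 1980). Making this error negligible against $N^{-1/2}$ requires $m\gg N^{7/4}$. We ask how many measurements are really needed, and what can be achieved with fewer.

### 1.2. Learning a Distribution from Noisy Individuals

The closest theory concerns subjects described by a scalar parameter. It includes deconvolution (Fan 1991), Gaussian mixtures (Wu and Yang 2020), and bias correction in panels (Okui and Yanagi 2020; Jochmans and Weidner 2024). For populations of coins tossed $m$ times each, Tian, Kong, and Valiant (2017) and Vinayak et al. (2019) find the Wasserstein rate $1/m$ when $m\lesssim\log N$, and a logarithmic gain over individual estimates for a range of larger $m$.

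In the mixture problems, each subject supplies an unbiased estimate of its parameter. A curve supplies no such estimate of its derivative. A large bandwidth leaves a bias that is random and may depend on the derivative itself. A small bandwidth produces noise whose removal inflates the variance exponentially. This article resolves that conflict and makes three contributions.

- We construct a one-pass estimator that uses a whole sequence of bandwidths within each subject. It needs neither the error law nor the design density.
- For curves in a Hölder ball and densities in a Sobolev ball, we prove upper and lower bounds for all $N$ and $m$. They agree up to constants away from one critical exponent, and up to a power of $\log N$ near it. The lower bounds also cover offline estimators.
- For the distribution function, we find the exact order of $m$ needed for the root-$N$ rate, at every smoothness $s$ but one. When $m$ is of larger order, the estimator is as efficient as the empirical distribution function of the true change rates.

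The construction combines the Poisson estimator of an exponential (see Beskos et al. 2006), multilevel telescoping (Giles 2008), and truncation by total level (Smolyak 1963). One of the lower bounds uses moment matching in the manner of Lepski, Nemirovski, and Spokoiny (1999). To our knowledge, the resulting estimator and the rates are new.

Section 2 presents the model and the method. Section 3 states the theory, and Section 4 discusses its scope. All proofs are in the supplementary material below.

## 2. New Method for Online Distribution Learning

### 2.1. Model of Streaming Functional Data

Independent and identically distributed subjects arrive in blocks of any size. We number them $i=1,\dots,N$ in order of arrival and observe
$$Y_{il}=X_i(T_{il})+e_{il},\qquad l=1,\dots,m, \tag{1}$$
where $N\ge4$ and $m\ge2$.

Fix $\beta>0$ and put $\beta_-=\lceil\beta\rceil-1$. Let $\mathcal H$ be the set of functions on $[0,1]$ whose derivatives of orders $0,\dots,\beta_-$ are bounded by 1, the last being Hölder continuous with exponent $\beta-\beta_-$ and constant 1. Any other known radius reduces to this one by a change of units.

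Fix distinct pairs $(r_a,t_a)$, $a=1,\dots,d$, with $t_a\in[0,1]$ and integers $0\le r_a\le r_1=r<\beta$. The target is the law of
$$\xi=\xi(X)=\big(X^{(r_1)}(t_1),\dots,X^{(r_d)}(t_d)\big)^\top .$$
The change rate $X'(t)$ has $d=r=1$. The pair $(X'(t),X(t))$ has $d=2$ and $r=1$. Write $\varphi(\omega)=Ee^{\mathrm i\omega^\top\xi}$.

**Assumption 1.** $X\in\mathcal H$ almost surely.

**Assumption 2.** Given $X_i$, the pairs $(T_{il},Y_{il})$ are independent and identically distributed. The times have a density $f$ that does not depend on $X_i$, with $0<f_{\min}\le f\le f_{\max}$ on $[0,1]$. For some $\sigma>0$,
$$E(e_{il}\mid X_i,T_{il})=0,\qquad E(e_{il}^2\mid X_i,T_{il})\le\sigma^2 .$$

**Assumption 3.** The vector $\xi$ has a density $p$, and $\sum_{\omega\in\mathbb Z^d}(1+|\omega|^2)^s|\varphi(\omega)|^2\le Q^2$ for some $s>0$.

Since $p$ is supported in $[-1,1]^d$, Assumption 3 is the usual Sobolev condition. Assumption 2 covers independent additive errors, heteroscedastic errors and binary responses. Records sorted by time should be randomly permuted first. Assumption 1 concerns the sample paths, and is stronger than smoothness of the mean and covariance.

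Let $\mathcal P$ be the class of models satisfying Assumptions 1–3. Norms of densities and distribution functions are taken in $L^2([-\pi,\pi]^d)$. When $d=1$, $F$ is the distribution function of $\xi$. Put
$$\alpha=\beta-r,\qquad \kappa=\frac{\beta-r}{2\beta+1}<\frac12,\qquad \Lambda=\min(m,\log N),$$
and define three resolutions,
$$b_1=m^{-\kappa}\Lambda^{\kappa-1},\qquad b_2=(Nm)^{-\kappa/(s+1+d\kappa)},\qquad b_3=N^{-1/(2s+d)}. \tag{2}$$
Their maximum is denoted by $b_*$.

### 2.2. Online Learning of the Density and Distribution Function

The method uses a resolution $b\le1$ and bandwidths $h_j=2^{-j}h$, $j=0,\dots,J$, with $h\le1$. It has three steps.

The first step builds local polynomial weights. The interval $I_{aj}=[t_a(1-h_j),\,t_a(1-h_j)+h_j]$ lies in $[0,1]$ and contains $t_a$. Let $\mathbf v_{aj}(t)$ be the vector with entries
$$\frac1{q!}\Big(\frac{t-t_a}{h_j}\Big)^q1\{t\in I_{aj}\},\qquad q=0,\dots,\beta_- .$$
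From the first $n_0=\lceil Nb^{d/2}/2\rceil$ subjects, compute
$$\tilde P_{aj}=\frac1{n_0mh_j}\sum_{i\le n_0}\sum_{l\le m}\mathbf v_{aj}(T_{il})\mathbf v_{aj}(T_{il})^\top,\qquad w_{aj}(t)=h_j^{-r_a-1}\big\{\tilde P_{aj}^{-1}\mathbf v_{aj}(t)\big\}_{r_a}. \tag{3}$$
Set $w_{aj}=0$ if the matrix is singular. Write $w_j=(w_{1j},\dots,w_{dj})^\top$ and $\Delta_j=w_j-w_{j-1}$, with $w_{-1}=0$.

The second step turns each of the other $n=N-n_0$ subjects into an estimate of $e^{\mathrm i\omega^\top\xi_i}$. Draw an independent Poisson variable $M_i$ with mean $\lambda=m/8$. If $M_i\le m$, form
$$G_i(z)=\prod_{l=1}^{M_i}\Big\{1+\frac{\mathrm i\,Y_{il}}{\lambda}\sum_{j=0}^Jz^j\,\omega^\top\Delta_j(T_{il})\Big\},\qquad S_i(\omega)=\sum_{q=0}^J[z^q]\,G_i(z), \tag{4}$$
where $[z^q]$ extracts the coefficient of $z^q$.

The truncation in (4) is the central device. The value $G_i(0)$ uses only the largest bandwidth and retains its bias. The value $G_i(1)$ uses only the smallest, and its second moment is exponential in the noise variance at that bandwidth. The statistic $S_i$ keeps a product of corrections only if their levels sum to at most $J$. The noisiest corrections therefore enter linearly and average out across subjects.

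The third step averages and inverts. For $\omega\in\mathbb Z^d$ with $0<|\omega|\le1/b$, let $\tilde\varphi(\omega)$ be the projection of
$$\frac1n\sum_{i>n_0}S_i(\omega)1\{M_i\le m\}$$
onto the closed unit disc. Set $\tilde\varphi(0)=1$, and $\tilde\varphi(\omega)=0$ for $|\omega|>1/b$. The density estimator is
$$\tilde p(x)=(2\pi)^{-d}\sum_{\omega\in\mathbb Z^d}\tilde\varphi(\omega)e^{-\mathrm i\omega^\top x}. \tag{5}$$
When $d=1$, $\tilde F$ is the primitive of $\tilde p$ whose average over $[-\pi,-1]$ is zero.

> **Algorithm 1** Online distribution learning
>
> 1. While $i\le n_0$, add each arriving subject to the matrices $\tilde P_{aj}$.
> 2. For each later subject, draw $M_i$. If $M_i\le m$, multiply the factors in (4) modulo $z^{J+1}$ and add $S_i(\omega)$ to a running sum, for each $0<|\omega|\le1/b$.
> 3. Discard every block after processing it.
> 4. Output $\tilde p$ and, if $d=1$, $\tilde F$.

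Between blocks, the algorithm stores $O(b^{-d}+J)$ numbers. If $N$ is not known in advance, run it on consecutive batches of $4,8,16,\dots$ subjects. The last completed batch always contains at least a quarter of the subjects seen, and Theorem 1 below applies to it.

### 2.3. Bandwidth Choice

Fix $\varepsilon\in(0,1)$ and a constant $C_0\ge1$.

- **Rule I**, used if $m^{s+d\kappa}\le N^{1-\varepsilon}$. Take $h=(\Lambda/m)^{1/(2\beta+1)}$ and $b=\min(1,C_0b_1)$. Let $J\ge0$ be the smallest integer with $h_J^\alpha\le b^{s+1}e^{-\varepsilon\kappa\Lambda/2}$.
- **Rule II**, used otherwise. Take $h=m^{-1/(2\beta+1)}$ and $b=\min\{1,\max(m^{-\kappa}\log^2m,\,b_2,\,b_3)\}$. Let $J\ge0$ be the smallest integer with $h_J^\alpha\le b^{s+1}$.

## 3. Theoretical Results

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the target, the constants defining $\mathcal P$, $\varepsilon$ and $C_0$. They never depend on $N$ or $m$.

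### 3.1. Convergence Rates

For $d=1$, let $F_n^\circ$ be the empirical distribution function of the unobserved $\xi_i$, $n_0<i\le N$.

**Theorem 1.** Suppose that Assumptions 1–3 hold, and use the rules of Section 2.3 with $C_0$ sufficiently large. Then, uniformly over $\mathcal P$,
$$E\|\tilde p-p\|^2\lesssim b^{2s}.$$
If $d=1$, then also
$$E\|\tilde F-F_n^\circ\|^2\lesssim b^{2s+2},\qquad E\|\tilde F-F\|^2\lesssim N^{-1}+b^{2s+2}.$$
Here $b\lesssim b_*$ unless $N^{1-\varepsilon}<m^{s+d\kappa}<N^{1+\varepsilon}$. In that window, $b\lesssim b_*\log^3N$.

### 3.2. Minimax Optimality

Let $\mathcal R_p=\inf_{\hat p}\sup_{\mathcal P}E\|\hat p-p\|^2$, where the infimum is over all estimators that use the full data. Define $\mathcal R_F$ in the same way.

**Theorem 2.** There is a constant $Q_0$ such that, for $Q\ge Q_0$ and all $N\ge4$, $m\ge2$,
$$\mathcal R_p\gtrsim b_*^{2s}\qquad\text{and, if }d=1,\qquad \mathcal R_F\gtrsim N^{-1}+b_*^{2s+2}.$$
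The bounds hold even if $f$ is known. For $m\ge\log N$, they hold even if the errors are known to be independent $N(0,\sigma^2)$ variables, independent of the curves and times.

Some lower bound on $Q$ is needed, because $\mathcal P$ is empty for small $Q$. The two theorems classify functional data by the difficulty of learning a distribution. Put
$$x_c=\frac1{s+d\kappa},\qquad x_*=\frac{1+s(1-2\kappa)}{\kappa(2s+d)} .$$
We always have $x_c<x_*$.

**Corollary 1.** Suppose that $Q\ge Q_0$ and $(1+\varepsilon)x_c<x_*$. The following minimax rates hold over $\mathcal P$, and the estimator of Theorem 1 attains them.

(i) *Non-dense data.* If $m\le N^{(1-\varepsilon)x_c}$, then
$$\mathcal R_p\asymp\begin{cases}m^{-2s},&m\le\log N,\\ m^{-2s\kappa}(\log N)^{-2s(1-\kappa)},&m\ge\log N.\end{cases}$$

(ii) *Semi-dense data.* If $N^{(1+\varepsilon)x_c}\le m\le N^{x_*}$, then $\mathcal R_p\asymp(Nm)^{-2s\kappa/(s+1+d\kappa)}$.

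(iii) *Ultra-dense data.* If $m\ge N^{x_*}$, then $\mathcal R_p\asymp N^{-2s/(2s+d)}$.

Case (i) has no counterpart for the mean change rate under random design. One curve resolves its own derivative to within $m^{-\kappa}$, and the population improves this resolution by exactly the factor $\Lambda^{1-\kappa}$.

In case (ii), the obstacle is the smoothing bias. About $Nb^d$ subjects have $\xi$ in a given cube of side $b$. Their measurements determine their average bias to within $(Nmb^d)^{-\kappa}$. Equating this with $b^{s+1}$ gives $b_2$.

For example, take the change rate with $\beta=3$ and $s=2$. The transitions occur at $m=\log N$, near $m=N^{7/16}$, and at $m=N^{13/10}$. The successive rates are
$$m^{-4},\qquad m^{-8/7}(\log N)^{-20/7},\qquad (Nm)^{-8/23},\qquad N^{-4/5}.$$

### 3.3. Statistical Efficiency

Let $d=1$. Our benchmark is the empirical distribution function $F_N$ of all the true values $\xi_1,\dots,\xi_N$, and we set
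$$\mathrm{reff}(\tilde F)=E\|F_N-F\|^2\big/E\|\tilde F-F\|^2 .$$
Put $s_0=(\beta-r)/(2r+1)$ and
$$m_N=\begin{cases}N^{\frac{2r+1}{2(\beta-r)}+\frac1{2s+2}},&s>s_0,\\[2pt] N^{\frac1{\kappa(2s+2)}}(\log N)^{1-1/\kappa},&s<s_0.\end{cases}$$

**Theorem 3.** Suppose that Assumptions 1–3 hold with $d=1$, $s\ne s_0$ and $Q\ge Q_0$, and let $N\to\infty$.

(i) $\mathcal R_F=O(N^{-1})$ if and only if $m\gtrsim m_N$.

(ii) If $m/m_N\to\infty$ and $\varepsilon$ is small enough, the estimator of Theorem 1 satisfies $\sup_{\mathcal P}E\|\tilde F-F_N\|^2=o(N^{-1})$. For each fixed model, $\mathrm{reff}(\tilde F)\to1$ and $\sqrt N(\tilde F-F)$ converges in distribution in $L^2$ to $\mathbb B\circ F$, where $\mathbb B$ is a Brownian bridge.

For $r=1$, $\beta=3$ and $s>2/3$, the threshold is $N^{3/4+1/(2s+2)}$. Relative to the transition that Kong et al. (2026) found for the mean, the whole distribution costs a factor $N^{1/(2s+2)}$ in measurements per curve. At $s=2$, the threshold is $N^{11/12}$, far below the $N^{7/4}$ needed to recover each change rate to root-$N$ accuracy.

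## 4. Conclusion and Discussion

The distribution of change rates has a sparse-to-dense theory of its own. It is governed by three limits: the resolution available within a subject, the bias shared by similar subjects, and the number of subjects. A one-pass estimator reaches all three under a second moment condition on the errors.

Several questions remain. Near $m=N^{x_c}$, our bounds differ by a power of $\log N$. The tuning uses $\beta$, $s$ and the constants of the class, and we have not proved adaptation. Assumption 1 excludes curves with unbounded Hölder norm, such as Gaussian processes. For $m<\log N$, the lower bound $m^{-2s}$ uses errors whose law depends on the curve, and we do not claim it for a known additive error law. Finally, the constants in the algorithm were chosen to simplify the proofs, and its finite-sample performance has not been studied.

## Supplementary Material

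### S1. Auxiliary Lemmas

Put
$$\theta=r+\tfrac12,\qquad H=mh^{2\beta+1},\qquad u=h^\alpha/b .$$
Then $2\alpha+2\theta=2\beta+1$, and $H\ge1$ under both rules. The constants $c,C,C_1$ of this section do not depend on $h$, $b$, $J$ or $C_0$.

**Lemma 1.** There is an event $\mathcal A$, determined by the first $n_0$ subjects, with
$$P(\mathcal A^c)\le C\sum_{j\le J}\exp(-cn_0mh_j^{2\beta+1}),$$
on which, for all $j\le J$ and $x\in\mathcal H$,
$$\Big|\int w_jxf-\xi(x)\Big|\le Ch_j^\alpha,\qquad\int|w_j|^2f\le Ch_j^{-2\theta}. \tag{6}$$

*Proof.* By a change of variables and the bounds on $f$, the eigenvalues of $P_{aj}=E\tilde P_{aj}$ lie between two positive constants. Let $\mathcal A$ be the event that $\|\tilde P_{aj}-P_{aj}\|\le ch_j^\beta$ for all $a$ and $j$, with $c$ half the lower constant.

Each entry of $\tilde P_{aj}$ averages $n_0m$ independent variables that are bounded by $1/h_j$ and have variance at most $C/h_j$. Bernstein's inequality gives the probability bound.

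On $\mathcal A$, we have $\|\tilde P_{aj}^{-1}\|\le C$, so $|w_{aj}|\le Ch_j^{-r_a-1}1_{I_{aj}}$. This proves the second inequality in (6). On $I_{aj}$, Taylor's formula gives $x=\mathbf v_{aj}^\top\mathbf c+O(h_j^\beta)$, where $\mathbf c_q=h_j^qx^{(q)}(t_a)$ is bounded. Hence
$$\int w_{aj}xf=h_j^{-r_a}\{\tilde P_{aj}^{-1}P_{aj}\mathbf c\}_{r_a}+O(h_j^{\beta-r_a})=x^{(r_a)}(t_a)+O(h_j^{\beta-r_a}).\qquad\square$$

For the rest of this section, condition on the first $n_0$ subjects and assume that $\mathcal A$ holds. Consider one later subject and drop its index. Extend its record to an infinite conditionally independent sequence, so that (4) is defined for every value of $M$. Put
$$R(\omega)=S(\omega)-e^{\mathrm i\omega^\top\xi}.$$
Let $D_j=\int\Delta_jXf$ for $0\le j\le J$, and $D_{J+1}=\xi-\int w_JXf$. By (6),
$$\sum_{j=0}^{J+1}D_j=\xi,\qquad |D_j|\le Ch^\alpha2^{-j\alpha}\quad(1\le j\le J+1). \tag{7}$$
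For $0<\tau\le\tau_0=\min\{1,(\alpha\log2)/2\}$ and a large constant $C_1$, define
$$\Xi=\exp\Big\{C_1\Big(\tau J+\frac u\tau+\frac{u^2}{H\tau^4}\Big)\Big\}.$$
We write $\sum'$ for a sum over $\omega\in\mathbb Z^d$ with $0<|\omega|\le1/b$.

**Lemma 2 (Bias).** We have $\sum'|ER(\omega)|^2/|\omega|^2\le CQ^2h_J^{2\alpha}\,\Xi$.

*Proof.* Given $X$, the factors in (4) are independent with a common mean. The identity $Ey^M=e^{\lambda(y-1)}$ yields
$$E\{G(z)\mid X\}=\exp\Big(\mathrm i\sum_{j=0}^Jz^j\omega^\top D_j\Big).$$
Coefficients may be extracted under the expectation, here and in Lemma 3, because the same calculation with absolute values is finite.

Let $D(z)=\sum_{j=1}^{J+1}D_jz^j$. Its last term does not affect coefficients of degree at most $J$ in $e^{\mathrm i\omega^\top D(z)}$. Since $D_0=\xi-D(1)$,
$$E\{R(\omega)\mid X\}=-e^{\mathrm i\omega^\top\xi}\,e^{-\mathrm i\omega^\top D(1)}\sum_{q>J}[z^q]e^{\mathrm i\omega^\top D(z)}=e^{\mathrm i\omega^\top\xi}\sum_{|\nu|\ge1}B_\nu(X)\,\omega^\nu .$$
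The last equality defines the power series coefficients $B_\nu$, indexed by multi-indices $\nu$.

To majorize this series, replace $\pm\mathrm i$ by 1, each $\omega_a$ by $1/b$, and each coordinate of $D_j$ by its bound in (7). With $\bar u=Cu$, we get
$$\sum_\nu b^{-|\nu|}\sup_X|B_\nu|\le e^{\bar u}\sum_{q>J}2^{-q\alpha}[z^q]\exp\Big(\frac{\bar uz}{1-z}\Big).$$
For $q\ge1$,
$$[z^q]\exp\Big(\frac{\bar uz}{1-z}\Big)=\sum_{k=1}^q\binom{q-1}{k-1}\frac{\bar u^k}{k!}\le\bar u\sum_{k\ge0}\frac{(q\bar u)^k}{(k!)^2}\le\bar u\,e^{\tau q+\bar u/\tau}.$$
As $\tau\le\tau_0$, the sum over $q$ is geometric. Therefore
$$\sum_\nu b^{1-|\nu|}\sup_X|B_\nu|\le Cbu2^{-J\alpha}\Xi^{1/2}=Ch_J^\alpha\Xi^{1/2}.$$

The numbers $E\{e^{\mathrm i\omega^\top\xi}B_\nu(X)\}$ are the Fourier coefficients of $p(x)E(B_\nu\mid\xi=x)$. By Parseval's identity, their $\ell^2$ norm is at most $Q\sup_X|B_\nu|$. Also $|\omega^\nu|/|\omega|\le b^{1-|\nu|}$ on the range of $\sum'$. Minkowski's inequality over $\nu$ completes the proof. $\square$

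**Lemma 3 (Second moment).** For $|\omega|\le1/b$, we have $E|R(\omega)|^2\le C|\omega|^2h^{2\alpha}4^{\theta J}\,\Xi$.

*Proof.* All expectations in this proof are conditional on $X$. Put $v=|\omega|h^\alpha\le u$, $G_q=[z^q]G$ and $Z_j=Y\omega^\top\Delta_j(T)$. Since $E(Y^2\mid T)\le1+\sigma^2$, (6) gives
$$\lambda^{-1}EZ_j^2\le C4^{\theta j}v^2/H .$$
Let $\bar G$ be the polynomial with conjugate coefficients. The Poisson identity gives
$$E\{G(x)\bar G(y)\}=\exp\Big\{\mathrm i\sum_{j=1}^J(x^j-y^j)\omega^\top D_j+\frac1\lambda\sum_{j,k=0}^Jx^jy^kE(Z_jZ_k)\Big\}. \tag{8}$$
The term $D_0$, which is not small, has cancelled.

Replace $(x,y)$ by $2^{-\theta}(x,y)$. The exponent in (8) is then dominated, coefficient by coefficient, by
$$\Gamma(x,y)=Cv\sum_{j\ge1}2^{-j(\alpha+\theta)}(x^j+y^j)+\frac{Cv^2}{H(1-x)(1-y)} .$$
Thus $E|G_q|^2\le4^{\theta q}[x^qy^q]e^\Gamma$.

For $q\ge1$, the coefficient of $x^qy^q$ in $1+\Gamma$ is $Cv^2/H$. The series $e^\Gamma-1-\Gamma$ has nonnegative coefficients. Evaluating it at $x=y=e^{-\tau}$ bounds its coefficient by $e^{2\tau q}\Gamma_0^2e^{\Gamma_0}$, where
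$$\Gamma_0=\Gamma(e^{-\tau},e^{-\tau})\le C\Big(v+\frac{v^2}{H\tau^2}\Big),\qquad \Gamma_0^2\le Cv^2\Big(1+\frac{u^2}{H\tau^4}\Big).$$
Hence $E|G_q|^2\le Cv^24^{\theta q}\Xi$ for $1\le q\le J$.

For $q=0$, (8) gives
$$E|G_0-e^{\mathrm i\omega^\top D_0}|^2=\exp(EZ_0^2/\lambda)-1\le Cv^2\Xi .$$
By (7), $|e^{\mathrm i\omega^\top D_0}-e^{\mathrm i\omega^\top\xi}|\le Cv$. Minkowski's inequality and a geometric sum over $q$ finish the proof. $\square$

### S2. Proof of Theorem 1

Let $\varphi_n(\omega)=n^{-1}\sum_{i>n_0}e^{\mathrm i\omega^\top\xi_i}$ and
$$\mathcal E={\sum}'\,|\tilde\varphi(\omega)-\varphi_n(\omega)|^2/|\omega|^2 .$$
We first prove that
$$E\mathcal E\lesssim b^{2s+2}\qquad\text{and}\qquad Nb^{2s+d}\gtrsim1. \tag{9}$$
Always $\mathcal E\lesssim b^{-d}$, and both rules give $b\gtrsim1/m$. So (9) is trivial for bounded $m$, and we may take $m$ large.

*Step 1: A general bound.* Chernoff's bound gives $P(M>m)\le(e/8)^m\le e^{-m}$. Projection onto the unit disc does not increase the distance to $\varphi_n(\omega)$. Before projection, $\tilde\varphi-\varphi_n$ is an average of $n\ge N/3$ conditionally independent copies of
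$$R\,1\{M\le m\}-e^{\mathrm i\omega^\top\xi}1\{M>m\}.$$
By the Cauchy–Schwarz inequality, given the first $n_0$ subjects,
$$E|\tilde\varphi-\varphi_n|^2\lesssim|ER|^2+(N^{-1}+e^{-m})E|R|^2+e^{-m}.$$
Now $N^{-1}+e^{-m}\le2e^{-\Lambda}$ and $h^{2\alpha}4^{\theta J}=h_J^{2\alpha}H/(mh_J^{2\beta+1})$. Lemmas 2 and 3 therefore give
$$E\mathcal E\lesssim\Xi h_J^{2\alpha}\Big(1+\frac H{e^\Lambda mb^dh_J^{2\beta+1}}\Big)+b^{-d}\{e^{-m}+P(\mathcal A^c)\}.$$

Suppose that, for some $\tau$,
$$\Xi h_J^{2\alpha}\lesssim b^{2s+2}\qquad\text{and}\qquad e^\Lambda mb^dh_J^{2\beta+1}\gtrsim H. \tag{10}$$
Since $e^\Lambda\le N$, the second condition implies $n_0mh_J^{2\beta+1}\gtrsim b^{-d/2}$. Lemma 1 then gives $P(\mathcal A^c)\lesssim\exp(-cb^{-d/2})$. This and $e^{-m}$ are bounded by a constant times any fixed power of $b$. So (10) implies $E\mathcal E\lesssim b^{2s+2}$.

*Step 2: Rule I.* Here $\log m\le C\Lambda$, so $\Lambda$ is large and $b=C_0b_1\le C_0/\Lambda<1$. We have $H=\Lambda$, $u=\Lambda/C_0$ and $1\le J\le C\Lambda$, with $C$ independent of $C_0$. Choose first a small constant $\tau$, and then $C_0$ large, so that $\Xi\le e^{\varepsilon\kappa\Lambda}$. The definition of $J$ gives the first condition in (10).

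Minimality of $J$ gives $h_J^{2\beta+1}\gtrsim b^{(s+1)/\kappa}e^{-\varepsilon\Lambda/2}$. Also $m^{s+d\kappa}\lesssim e^{(1-\varepsilon)\Lambda}$, whether $\Lambda=\log N$ or $\Lambda=m$. Using $b\ge m^{-\kappa}/\Lambda$, we obtain
$$e^\Lambda mb^dh_J^{2\beta+1}\gtrsim e^{(1-\varepsilon/2)\Lambda}m^{-(s+d\kappa)}\Lambda^{-C}\gtrsim e^{\varepsilon\Lambda/2}\Lambda^{-C}\gtrsim\Lambda .$$
This is the second condition. Since $2\kappa<1$, we also have $Nb^{2s+d}\ge Nm^{-(s+d\kappa)}\Lambda^{-C}\gtrsim1$.

*Step 3: Rule II.* Here $H=1$, $u\le(\log m)^{-2}$ and $J\lesssim\log m$. Taking $\tau=1/\log m$ gives $\Xi\lesssim1$, and hence the first condition in (10). Also $Nb^{2s+d}\ge1$, because $b\ge b_3$.

If $\Lambda=m$, the second condition holds because $b$ and $h_J$ exceed a fixed negative power of $m$. Suppose that $\Lambda=\log N$. If $J=0$, its left side is $Nb^d\ge1$. If $J\ge1$, minimality of $J$ bounds its left side below by a constant times $Nmb^{d+(s+1)/\kappa}$, and this quantity is at least 1 because $b\ge b_2$. This proves (9).

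*Step 4: Inversion.* By Parseval's identity, Assumption 3 and (9),
$$E\|\tilde p-p\|^2\lesssim b^{-2}E\mathcal E+(Nb^d)^{-1}+Q^2b^{2s}\lesssim b^{2s}.$$

Let $d=1$. The measure $\tilde p\,dx-dF_n^\circ$ has total mass zero. So for $\omega\ne0$, the Fourier coefficient of $\tilde F-F_n^\circ$ has modulus $|\tilde\varphi-\varphi_n|/|\omega|$. The function has average zero on $[-\pi,-1]$, so its constant term is bounded by a multiple of the norm of its nonconstant part. Consequently,
$$E\|\tilde F-F_n^\circ\|^2\lesssim E\mathcal E+\sum_{|\omega|>1/b}\frac{|\varphi(\omega)|^2+n^{-1}}{\omega^2}\lesssim b^{2s+2}+\frac bN\lesssim b^{2s+2}.$$
The bound for $\tilde F-F$ follows from $E\|F_n^\circ-F\|^2\lesssim1/N$.

*Step 5: Comparison with $b_*$.* Rule I gives $b\lesssim b_1$. For Rule II, note that
$$b_2=m^{-\kappa}\big(m^{s+d\kappa}/N\big)^{\kappa/(s+1+d\kappa)}. \tag{11}$$
If $m^{s+d\kappa}\ge N^{1+\varepsilon}$, the second factor is at least a positive power of $m$, so $m^{-\kappa}\log^2m\lesssim b_2$. Inside the window, $\log m\lesssim\log N$ and $m^{-\kappa}\le b_1\log N$, so $b\lesssim b_*\log^3N$. $\square$

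### S3. Proof of Theorem 2

In this section, $b$ and $h$ are parameters of the constructions, and $\mathbf e_a$ are the unit vectors of $\mathbb R^d$. The errors are independent $N(0,\sigma^2)$ unless stated otherwise.

By Hermite interpolation, there are polynomials $\chi_a$ with $\xi(\chi_a)=\mathbf e_a$. Let $\psi$ be smooth and equal to $t^r/r!$ near zero. Let its support be a compact interval around zero, shorter than every nonzero $|t_a-t_1|$. For $h\le1$, the function $g_h(t)=h^r\psi\{(t-t_1)/h\}$ satisfies $\xi(g_h)=\mathbf e_1$. It is bounded by $Ch^r$, its support has length at most $Ch$, and its Hölder norm is at most $Ch^{-\alpha}$.

We use curves
$$X=\sum_{a=1}^dU_a\chi_a+Vg_h,\qquad\text{for which}\qquad\xi=U+V\mathbf e_1. \tag{12}$$
Fix $c_0\le1$ so small that $|U_a|\le2c_0$ and $|V|\le c_0h^\alpha$ imply $X\in\mathcal H$ and $|X|\le\sigma$. Let $p_0$ be a smooth density on $[-2c_0,2c_0]^d$ that is constant and positive on $[0,c_0]^d$. Let $Q_0$ be twice its Sobolev norm. Below, $c_1>0$ is a sufficiently small constant.

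*Step 1: A family of densities.* Let $\Psi\not\equiv0$ be smooth with compact support in $(0,1)^d$. For small $\delta>0$, the map $y\mapsto y+\delta\Psi(y)\mathbf e_1$ is a diffeomorphism of the unit cube. It sends Lebesgue measure to a measure with density $1+\zeta_\delta$.

The function $\zeta_\delta$ vanishes near the boundary, has integral zero, and equals $-\delta\,\partial_1\Psi+O(\delta^2)$ in every $C^k$ norm. Thus its $L^2$ norm is of order $\delta$. When $d=1$, so is the norm of its primitive.

Partition $[0,c_0]^d$ into cubes of side $b$, with lower corners $x_k$. For a binary vector $\upsilon=(\upsilon_k)$, put
$$\Theta_\upsilon(x)=\delta b\sum_k\upsilon_k\Psi\{(x-x_k)/b\}.$$
If $U\sim p_0$, then $U+\Theta_\upsilon(U)\mathbf e_1$ has density
$$p_\upsilon(x)=p_0(x)+p_0(0)\sum_k\upsilon_k\zeta_\delta\{(x-x_k)/b\}.$$
For each integer $q\ge0$, the perturbation has Sobolev norm of order $q$ at most $C\delta b^{-q}$. By interpolation, the same holds at order $s$. So Assumption 3 holds when $\delta\le c_1b^s$.

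Changing one $\upsilon_k$ changes the density on one cube, by a squared norm of order $\delta^2b^d$. For $d=1$, it changes the distribution function on that cube only, by a squared norm of order $\delta^2b^3$. Suppose that $p_\upsilon$ is realized by models in $\mathcal P$ whose data laws, for neighboring $\upsilon$, have Kullback–Leibler divergence at most 1. Assouad's lemma (Tsybakov 2009, Theorem 2.12) then gives
$$\mathcal R_p\gtrsim\delta^2,\qquad\mathcal R_F\gtrsim\delta^2b^2. \tag{13}$$

*Step 2: The terms $b_3$ and $N^{-1}$.* In (12), take $V=0$ and $U\sim p_\upsilon$. Revealing the $U_i$ can only increase the divergence, so it is at most $CN\delta^2b^d$. Apply (13) with $b=c_0/\lceil1/b_3\rceil$ and $\delta=c_1b^s$. This gives the bounds involving $b_3$. Taking $b=c_0$ and $\delta=c_1c_0^sN^{-1/2}$ gives $\mathcal R_F\gtrsim1/N$.

*Step 3: The term $b_2$.* Take
$$b=c_0/\lceil1/b_2\rceil,\qquad\delta=c_1b^s,\qquad h^\alpha=b^{s+1}.$$
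Let $U\sim p_0$ and $V=\Theta_\upsilon(U)$. Then $|V|\le c_0h^\alpha$, and $\xi$ has density $p_\upsilon$.

Reveal the $U_i$. Their law and that of the times do not depend on $\upsilon$, and given them the responses are Gaussian. The divergence between neighbors is therefore at most
$$\frac{Nm}{2\sigma^2}\,E\{\Theta_\upsilon(U)-\Theta_{\upsilon'}(U)\}^2\int g_h^2f\le CNm\,\delta^2b^{2+d}h^{2r+1}=Cc_1^2Nm\,b^{d+(s+1)/\kappa}\le1 .$$
Now (13) gives the bounds involving $b_2$.

*Step 4: Two hypotheses for $b_1$.* Take
$$h=(\Lambda/m)^{1/(2\beta+1)},\quad A=c_1h^\alpha,\quad L=\lceil8\Lambda\rceil,\quad\omega_*=\lceil2\pi(L+1)/A\rceil,\quad W=A\omega_* .$$
Then $\omega_*\asymp1/b_1$.

The interval $[-1,1]$ contains at least $2(L+1)$ full periods of $\cos(Wy)$. A polynomial of degree at most $L$ has no sign change on at least $L+1$ of them. On each such period, its $L^1$ distance from the cosine is at least $2/W$. The total distance is therefore at least $2(L+1)/W\ge1/4$. By the Hahn–Banach theorem, there is a real function $\varrho$ with $|\varrho|\le1$ and
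$$\int_{-1}^1y^q\varrho(y)\,dy=0\quad(0\le q\le L),\qquad\int_{-1}^1\varrho(y)\cos(Wy)\,dy\ge\tfrac14 .$$

Put $\delta=c_1\omega_*^{-s}$, and let $(U,V)$ have one of the two densities
$$p_0(x)\,\frac{1\{|v|\le A\}}{2A}\,\{1\pm\delta\cos(\omega_*x_1)\varrho(v/A)\}.$$
Under both, $U\sim p_0$, and the conditional moments of $V$ given $U$ agree up to order $L$. If $\varphi_0$ is the characteristic function of $p_0$, those of $\xi$ are
$$\varphi_\pm(\omega)=\varphi_0(\omega)\frac{\sin(A\omega_1)}{A\omega_1}\pm\frac\delta4\{\varphi_0(\omega+\omega_*\mathbf e_1)+\varphi_0(\omega-\omega_*\mathbf e_1)\}\int_{-1}^1\varrho(y)e^{\mathrm iA\omega_1y}dy .$$
The first term has Sobolev norm at most $Q_0/2$, and the second at most $C\delta\omega_*^s=Cc_1$. So Assumption 3 holds. Moreover,
$$|\varphi_+(\omega_*\mathbf e_1)-\varphi_-(\omega_*\mathbf e_1)|\ge\tfrac14\,\delta\,E\cos^2(\omega_*U_1)\gtrsim\delta .$$
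Hence $\|p_+-p_-\|\gtrsim b_1^s$ and, for $d=1$, $\|F_+-F_-\|\gtrsim b_1^{s+1}$. By Le Cam's two-point bound, it remains to show that the two data laws have total variation distance at most $1/2$.

*Step 5: Indistinguishability.* Suppose first that $m<\log N$. Use responses $Y\in\{-\sigma,\sigma\}$ with conditional mean $X(T)$, which satisfy Assumption 2. Given $U$ and the times, the probability of any response vector is a polynomial in $V$ of degree at most $m\le L$. The two data laws coincide.

Suppose now that $m\ge\log N$, and use Gaussian errors. For one subject, condition on $U$ and the times, and put $\Sigma^2=\sigma^{-2}\sum_lg_h(T_l)^2$. The likelihood ratio of $V=v$ against $V=0$ is
$$e^{v\Sigma Z-v^2\Sigma^2/2}=\sum_{q\ge0}\frac{(v\Sigma)^q}{q!}\mathrm{He}_q(Z),$$
where $Z$ is standard normal under $V=0$ and $\mathrm{He}_q$ are the Hermite polynomials. By orthogonality and the matching moments, the conditional total variation distance is at most
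$$\Big\{\sum_{q>L}(A\Sigma)^{2q}/q!\Big\}^{1/2}.$$

The number of times in the support of $g_h$ is binomial with mean at most $Cmh$, and $mh\ge\Lambda$. By Chernoff's bound, it is at most $C'mh$ with probability at least $1-e^{-3\Lambda}=1-N^{-3}$. On that event,
$$(A\Sigma)^2\le Cc_1^2mh^{2\beta+1}\le\Lambda,\qquad\sum_{q>L}\frac{\Lambda^q}{q!}\le\sum_{q>L}(e/8)^q\le e^{-L}\le N^{-8}.$$
The distance for $N$ subjects is at most $N(N^{-3}+N^{-4})<1/2$. Steps 2–5 together prove the theorem. $\square$

### S4. Proofs of Corollary 1 and Theorem 3

*Corollary 1.* We have $b_2\ge b_3$ exactly when $m\le N^{x_*}$. At $m=N^{x_c}$, (11) gives $b_2=N^{-\kappa/(s+d\kappa)}$. This exceeds $b_3$ because $2\kappa<1$, so $x_c<x_*$.

In case (i), Rule I gives the upper bound $b_1^{2s}$, and Theorem 2 matches it. In cases (ii) and (iii), (11) gives $b_1\le m^{-\kappa}\le b_2$. Hence $b_*=\max(b_2,b_3)$, and Theorems 1 and 2 apply. $\square$

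*Theorem 3.* Put
$$x_1=\frac1{\kappa(2s+2)},\qquad x_2=\frac1{2\kappa}-1+\frac1{2s+2}.$$
Then $Nb_2^{2s+2}$ is a positive power of $N^{x_2}/m$. Also
$$Nb_1^{2s+2}\ge\{N^{x_1}(\log N)^{1-1/\kappa}/m\}^{\kappa(2s+2)},$$
with equality when $m\ge\log N$. If $m/m_N\to0$ along a subsequence, one of these two quantities diverges. Theorem 2 then proves necessity in (i).

Since $s_0=\kappa/(1-2\kappa)$, direct comparison gives $x_c<x_1<x_2$ for $s>s_0$, and $x_2<x_1<x_c$ for $s<s_0$. In the latter case, choose $\varepsilon$ with $(1-\varepsilon)x_c>x_1$.

Suppose that $m\gtrsim m_N$. Whenever Rule II is used, $m$ exceeds $N^{x_1}$ by a positive power of $N$, so $N(m^{-\kappa}\log^2m)^{2s+2}\to0$. Also $Nb_3^{2s+2}\to0$. It follows under either rule that $Nb^{2s+2}=O(1)$, and that $Nb^{2s+2}\to0$ if $m/m_N\to\infty$. Theorem 1 gives sufficiency in (i).

In (ii), Theorem 1 gives $E\|\tilde F-F_n^\circ\|^2=o(1/N)$ uniformly over $\mathcal P$. Since $b\to0$, we have $n/N\to1$, and so
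$$E\|F_n^\circ-F_N\|^2=\Big(\frac1n-\frac1N\Big)\int F(1-F)=o(1/N).$$
The remaining claims follow from $E\|F_N-F\|^2=N^{-1}\int F(1-F)$ and the central limit theorem in $L^2$ for $F_N$. $\square$
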